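# Limits of Newton's Method for the Mean-Standard Deviation Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the worst-case behavior of root-finding algorithms for the mean-standard deviation minimum cost flow (MSDMCF) problem. Gokalp, Boyles, and Unnikrishnan reduced this problem to a scalar equation. They proposed a Newton-Raphson (NR) algorithm, whose convergence they left open, and a safeguarded hybrid (NR-BSC). Let $\bar\lambda$ be the weight on the standard deviation, and let $S$ be the largest ratio of mean cost to standard deviation over signed circulations. We prove that NR converges whenever $\bar\lambda\ge\sqrt2\,S$, and that this constant is best possible. For every $c<\sqrt2$, deciding whether NR converges from its prescribed starting point is PSPACE-hard on acyclic networks with independent costs and $\bar\lambda\ge cS$. The same lower bound holds for every smooth, algebraic, memoryless update that agrees with Newton's to first order, such as Halley's. Finally, NR-BSC can need $2^{\Omega(m)}$ iterations to reach a constant accuracy on networks with $m$ arcs and $O(m)$-bit data. Bisection needs a constant number on the same networks.

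## 1 INTRODUCTION

When the arc costs of a minimum cost flow problem are random, a natural objective is the mean of the total cost plus a multiple of its standard deviation. This objective is convex, but it does not separate by arc. With independent costs, replacing the standard deviation by the variance gives the separable mean-variance problem (MVMCF) of Boyles and Waller [3].

Gokalp et al. [8] showed that every MSDMCF instance has the same solution as an MVMCF instance whose weight is the root of an increasing function $f$. They searched for this root by bisection (BSC), by Newton's method (NR), and by a hybrid (NR-BSC). In their experiments NR converged on every instance and outperformed both BSC and a commercial solver. They gave no convergence proof for NR and introduced the hybrid as a safeguard. In this paper, we determine how far these observations can be turned into guarantees.

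Newton's method has been analyzed for several related piecewise smooth equations. Radzik [13] proved a strongly polynomial iteration bound for linear fractional combinatorial optimization, where the function is convex. Without convexity, cycling is known for the quadratic knapsack problem [5] and for linear complementarity problems [2]. Those examples concern other equations, and they do not address how hard convergence is to predict.

A separate line of work concerns parametric flows. Exponentially many breakpoints occur with linear costs [4, 14] and with quadratic costs [10]. Disser and Skutella [6] proved that it is NP-hard to decide whether a parametric flow ever uses a given arc. PSPACE-hardness is known for predicting the simplex method on linear programs [1, 7]. A large number of breakpoints does not by itself obstruct NR, which can pass over all of them in one step. Moreover, the state of NR is a single number, and its equation is monotone. We show that this number can nevertheless carry out any polynomial-space computation. Our construction borrows the use of geometrically decreasing supplies in circuit simulation from Goldschlager et al. [9], but stores truth values in node potentials.

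Section 2 states the problem and our contributions. Section 3 proves the convergence guarantee. Section 4 constructs two networks, which Section 5 combines to prove the lower bounds. Section 6 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Consider a directed network with $m$ arcs, incidence matrix $\mathbf A$, supplies $\mathbf b\ne\mathbf 0$, and finite capacities $\mathbf u$. Arc costs are independent, with mean vector $\boldsymbol\mu$ and positive definite diagonal covariance matrix $\mathbf V$. Over the nonempty set $\{\mathbf x:\mathbf{Ax}=\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf u\}$, the two problems are

$$\min\ \boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{\mathbf x^T\mathbf V\mathbf x}\quad(\mathrm{MSDMCF}),\qquad \min\ \boldsymbol\mu^T\mathbf x+\lambda\,\mathbf x^T\mathbf V\mathbf x\quad(\mathrm{MVMCF}),$$

where $\bar\lambda>0$. Let $\mathbf x(\lambda)$ solve the second problem, and let $M(\lambda)$ and $V(\lambda)$ be its mean and variance. At $\lambda=0$ any optimal solution may be used. Let $V(\infty)$ be the least feasible variance. Define

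$$h(\lambda)=2\lambda\sqrt{V(\lambda)},\qquad f(\lambda)=h(\lambda)-\bar\lambda,\qquad F(\lambda)=M(\lambda)+\bar\lambda\sqrt{V(\lambda)}.$$

We use the following results of [8]. The solution $\mathbf x(\lambda)$ is continuous for $\lambda>0$, and $V$ is nonincreasing. The function $f$ is strictly increasing with a unique root $\lambda^*$, and $\mathbf x(\lambda^*)$ solves the MSDMCF problem.

Our results are stated in terms of

$$S^2=\max_{\mathbf{Az}=\mathbf 0,\ \mathbf z\neq\mathbf 0}\frac{(\boldsymbol\mu^T\mathbf z)^2}{\mathbf z^T\mathbf V\mathbf z}=\min_{\mathbf p}\sum_{(i,j)}\frac{(\mu_{ij}+p_i-p_j)^2}{V_{ij}},\tag{1}$$

where $V_{ij}$ is the variance of arc $(i,j)$, and $S=0$ for a forest. The second equality is least-squares duality. It shows that $S$ can be computed from one Laplacian system.

### 2.2 Algorithms and contributions

The algorithms of [8] use the bounds $\lambda_{low}=\bar\lambda/(2\sqrt{V(0)})$ and $\lambda_{high}=\bar\lambda/(2\sqrt{V(\infty)})$. They stop when $|f|\le TOL$. We assume exact arithmetic, and statements about convergence refer to the iterates with the stopping test removed.

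- **BSC** bisects $[\lambda_{low},\lambda_{high}]$.
- **NR** starts at $\lambda_0=\lambda_{low}$ and repeats $\lambda^+=\max\{0,\lambda-f(\lambda)/f'(\lambda)\}$. At a breakpoint of $f$, either one-sided derivative may be used.
- **NR-BSC** [8, Section 3.4] also maintains a bracket, which is initially $[\lambda_{low},\lambda_{high}]$ and is updated by the sign of $f$ at each iterate. It bisects if the Newton point leaves the bracket or if $|f|$ has not decreased since the previous iterate. Otherwise it takes the Newton step.

Our contributions are the following.

1. NR converges if $\bar\lambda\ge\sqrt2\,S$ (Theorem 1).
2. For every $c<\sqrt2$, NR can cycle on four arcs with $\bar\lambda\ge cS$, and deciding convergence under this restriction is PSPACE-hard. This also holds for the Newton-type rules defined below (Proposition 1, Theorem 2, and Corollary 1).
3. Under the same restriction, NR-BSC can take exponentially many iterations (Theorem 3).

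### 2.3 Structure of the MVMCF solutions

Call an arc *free* if its flow is strictly between its bounds. The next lemma expresses the classical critical-line structure [11] in the form we need.

**Lemma 1.** *The half-line $\lambda>0$ splits into finitely many intervals, on each of which*

$$h^2=\alpha\lambda^2+\beta,\qquad h'=\frac{h^2-\beta}{\lambda h},\qquad F'=\frac{\beta}{2\lambda^2}\Big(1-\frac{\bar\lambda}{h}\Big),\tag{2}$$

*with constants $\alpha>0$ and $0\le\beta\le S^2$. If the columns of $\mathbf Z$ form a basis of the signed circulations on the free arcs, then*

$$\beta=(\mathbf Z^T\boldsymbol\mu)^T(\mathbf Z^T\mathbf V\mathbf Z)^{-1}(\mathbf Z^T\boldsymbol\mu).\tag{3}$$

*Proof.* Fix which arcs are empty, free, and saturated. After division by $\lambda$, the optimality conditions are linear in the flow, the scaled multipliers, and $1/\lambda$. Hence each of the finitely many patterns occurs on an interval.

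On such an interval, $\mathbf x(\lambda)$ minimizes the objective over an affine space parallel to the columns of $\mathbf Z$. Let $\mathbf a$ be the point of least variance in this space, so that $\mathbf Z^T\mathbf V\mathbf a=\mathbf 0$. Then

$$\mathbf x(\lambda)=\mathbf a-\tfrac1{2\lambda}\mathbf Z(\mathbf Z^T\mathbf V\mathbf Z)^{-1}\mathbf Z^T\boldsymbol\mu .$$

Thus $V(\lambda)=\mathbf a^T\mathbf V\mathbf a+\beta/(4\lambda^2)$ and $M(\lambda)=\boldsymbol\mu^T\mathbf a-\beta/(2\lambda)$, which gives (2). We have $\alpha=4\mathbf a^T\mathbf V\mathbf a>0$ because $\mathbf b\ne\mathbf 0$. Finally, (3) is the maximum in (1) restricted to a subspace. $\square$

We write $\beta(\lambda)$ for the constant on the piece containing $\lambda$. The quantities $V(\lambda)$, $\beta(\lambda)$, and $S^2$ are additive over disjoint unions of networks.

**Example.** Send 8 units over three parallel arcs with means $(0,30,50)$, variances $(100,1,1)$, and capacities $(9,4,2)$, and let $\bar\lambda=4$. The breakpoints are $\frac3{160},\frac5{132},\frac1{16},\frac{25}{198}$. On the five pieces, $h^2$ equals

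$$25600\lambda^2,\quad\frac{25600\lambda^2+900}{101},\quad6464\lambda^2,\quad\frac{12864\lambda^2+2500}{101},\quad1680\lambda^2 .$$

NR repeats the cycle $\frac1{40}\to0.494\ldots\to\frac1{\sqrt{105}}\to0\to\frac1{40}$. Every iterate has objective value above 295, while the optimum is below 281.

By (2), all derivatives of $f$ at $\lambda$ are determined by $(\lambda,h,\beta)$. We can therefore treat higher-order variants of NR together. For $\bar\lambda=1$, a **Newton-type rule** is an update of the form

$$\lambda^+=\Psi(\lambda,h,\beta)=\lambda-(h-1)\,\Theta(\lambda,h,\beta),\qquad\Theta(\lambda,1,\beta)=\frac\lambda{1-\beta}.\tag{4}$$

We require $\Theta$ to be smooth and semialgebraic over $\mathbb Q$ on a neighborhood of $\{\lambda>0,\ h=1,\ 0\le\beta<1\}$. Outside this neighborhood the rule is arbitrary. The second equation in (4) says that $\Theta=1/f'$ at a root, which is the condition for local superlinear convergence. NR has $\Theta=\lambda h/(h^2-\beta)$. Other examples are Halley's method and the rule that solves the current piece exactly, $\lambda^+=\sqrt{(1-\beta)/\alpha}$.

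## 3 CONVERGENCE ABOVE THE THRESHOLD

Near the root, the condition below reduces to the familiar requirement that the slope of a function vary by at most a factor of two. The structure (2) makes the guarantee global.

**Theorem 1.** *If $\theta=2S^2/\bar\lambda^2\le1$, then NR converges to $\lambda^*$, and the convergence is eventually quadratic. If $\theta<1$ and $TOL<\bar\lambda$, the number of iterations is*

$$O\Big(1+\log\frac{V(0)}{V(\infty)}+\frac1{1-\theta}\log\frac{\bar\lambda}{TOL}\Big).$$

*Proof.* Put $y=\lambda/\lambda^*$, $g=h/\bar\lambda$, $u=g-1$, and $B=\beta/\bar\lambda^2\le\theta/2$. By (2), the Newton step is

$$y^+=\frac yg\,T,\qquad T=1-\frac{Bu}{g^2-B},\qquad\text{and}\qquad|T-1|\le\frac{\theta|u|}{1+4u+2u^2}\ \text{ if }g^2>\tfrac12 .\tag{5}$$

The ratio $g/y$ is nonincreasing because $V$ is. The function $(g^2-\frac12)/y^2$ has derivative $(1-2B)/y^3\ge0$. Comparing both with their values at $y=1$ gives

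$$\tfrac{1+y}2\le\sqrt{\tfrac{1+y^2}2}\le g\le y\quad(y\ge1),\qquad y\le g\le\sqrt{\tfrac{1+y^2}2}\le\tfrac{3+y^2}4\quad(y\le1).\tag{6}$$

Define $\psi=y-1$ for $y\ge1$, and $\psi=(1-y)/(4y-3)$ for $\frac45\le y\le1$. There are four kinds of step from $y\geq\frac45$.

- If $y>1$ and $y^+\ge1$, then $y^+\le y/g\le2y/(1+y)<2$. Hence $\psi^+\le\psi/2$.
- If $y>1>y^+$, then $y^+\ge T>\frac45$. By (5), and since $\psi/2\le u\le\psi$,
$$\psi^+\le\frac{\theta u}{1+2u^2}\le\frac{\theta\psi}{1+\psi^2/2}.$$
- If $\frac45\le y<1$ and $y^+\le1$, then $1-y^+\le1-y/g\le(1-y)\frac{3-y}{3+y^2}\le\frac23(1-y)$. Hence $\psi^+\le\frac23\psi$.
- If $\frac45\le y<1<y^+$, then $y^+\le T$ and $|u|\le1-y$. Hence $\psi^+\le\theta|u|/(1-4|u|)\le\theta\psi$.

When $y<\frac45$, (6) gives $y^+\ge y/g>1.1y$. Since $y_0\ge\sqrt{V(\infty)/V(0)}$, the iterates reach $[\frac45,2]$ within $O(1+\log(V(0)/V(\infty)))$ steps. On that interval $|f|/\bar\lambda\le\psi\le1$, and each step multiplies $\psi$ by at most $\max\{\theta,\frac23\}$. This proves the bound for $\theta<1$.

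For $\theta=1$, $\psi$ never increases, and two steps of the fourth kind cannot be consecutive. The other three estimates then force $\psi\to0$.

Eventually the iterates lie on the at most two pieces adjacent to $\lambda^*$. Each of these extends to a smooth function with simple root $\lambda^*$, so the convergence is quadratic. $\square$

## 4 NETWORK CONSTRUCTIONS

From now on, $\bar\lambda=1$. Fix a Newton-type rule and a constant $c<\sqrt2$, where we may assume $c>1$. Choose rationals $k\in(2,3)$ and $\varepsilon>0$ with

$$(1+\varepsilon)(1-1/k)<c^{-2}<1.\tag{7}$$

Then fix a sufficiently small rational $\tau>0$. Constants in $O(\tau)$ and $O(\tau^2)$ depend only on the rule, $k$, and $\varepsilon$.

The first network makes the iterates alternate between two points. The second barely changes $f$, but changes $f'$ by an amount that a Boolean circuit specifies. This lets the circuit choose where the next iterate lands.

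### 4.1 A cycle of length two

Let

$$\Lambda_0=1,\quad\Lambda_1=1+k\tau,\quad\Lambda_*=1+k\tau/2,\quad h_0=1-\tau,\quad h_1=1+\tau .$$

At $(1,1,1-1/k)$ we have $\Theta=k$ and $\partial\Theta/\partial\beta=k^2$. For each *side* $\sigma\in\{0,1\}$, the implicit function theorem gives an algebraic number $\beta_\sigma=1-1/k+O(\tau)$ with $\Theta(\Lambda_\sigma,h_\sigma,\beta_\sigma)=k$. Hence

$$\Psi(\Lambda_\sigma,h_\sigma,\beta_\sigma)=\Lambda_{1-\sigma}.\tag{8}$$

Let $H_\sigma$ be the function of the form $\sqrt{\alpha\lambda^2+\beta_\sigma}$ that passes through $(\Lambda_\sigma,h_\sigma)$. For $\lambda=1+O(\tau)$, its slope is $1/k+O(\tau)$. Differentiating (4) shows that

$$\nu_\sigma:=\frac{d}{d\lambda}\Psi(\lambda,H_\sigma(\lambda),\beta_\sigma)\Big|_{\Lambda_\sigma}=O(\tau),\qquad\kappa_\sigma:=\frac{\partial\Psi}{\partial\beta}(\Lambda_\sigma,h_\sigma,\beta_\sigma)\ne0 .\tag{9}$$

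In particular, $|\nu_\sigma|\le\frac12$.

We will need to perturb these data. Let $\ell=1+O(\tau^2)$ and $\hat\beta_\sigma=\beta_\sigma+O(\tau^2)$, and define $\hat H_\sigma$ like $H_\sigma$, using $\hat\beta_\sigma$. The *profile* $\hat h$ is the continuous function that follows, in order,

$$\lambda/\ell,\qquad\hat H_0,\qquad\lambda/\Lambda_*,\qquad\hat H_1,\qquad\text{a line through the origin}.$$

Its first three breakpoints are the crossings of consecutive curves. Linearizing at $\lambda=1$ gives

$$t_1=1-\tfrac{k}{k-1}\tau+O(\tau^2),\qquad t_2=\Lambda_0+q\tau+O(\tau^2),\qquad t_3=\Lambda_1-q\tau+O(\tau^2),\tag{10}$$

where $q=\frac{k(k-2)}{2(k-1)}\in(0,\frac34)$. The last breakpoint $t_4$ is either a prescribed number $\Lambda_1+O(\tau^2)$ or $\infty$.

**Lemma 2.** *There are a network of three parallel arcs, with variance function $V_B$, and a number $v_0$ between two positive constants, such that $\hat h(\lambda)=2\lambda\sqrt{V_B(\lambda)+v_0}$. This network has $S^2\le(1+\varepsilon)(1-1/k)+O(\tau)$.*

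*Proof.* Send $D$ units over arcs $0,1,2$ with means $(0,\mu_1,\mu_2)$, variances $(1,\varepsilon,\varepsilon')$, and capacities $(2D,u_1,u_2)$. The parameters are

$$\mu_1=\sqrt{(1+\varepsilon)\hat\beta_0},\qquad D=\frac{\mu_1}{2t_1},\qquad u_1=\frac{D-\mu_1/(2t_2)}{1+\varepsilon},$$

$$\mu_2=2t_3(D-u_1),\qquad\varepsilon'=\frac{\mu_2^2}{\hat\beta_1}-1,\qquad u_2=\frac{D-u_1-\mu_2/(2t_4)}{1+\varepsilon'}.$$

Then $u_1=O(\tau)$, $\mu_2=\mu_1+O(\tau)$, and $\varepsilon'=\varepsilon+O(\tau)>0$. If $t_4$ is finite, then $u_2=O(\tau)$.

We claim that the optimal flows $x_1$ and $x_2$ are

$$\frac{D-\mu_1/(2\lambda)}{1+\varepsilon}\qquad\text{and}\qquad\frac{D-u_1-\mu_2/(2\lambda)}{1+\varepsilon'},$$

each truncated to its bounds. With these flows, arc 1 is free on $(t_1,t_2)$ and arc 2 is free on $(t_3,t_4)$. A free arc has the same marginal cost as arc 0, namely $p=2\lambda x_0$.

The function $p$ is increasing, with $p(t_1)=\mu_1$ and $p(t_3)=\mu_2$. This verifies the optimality conditions for empty arcs. For $\lambda>t_2$, the slope of $p$ is at least $2\varepsilon D/(1+\varepsilon)-O(\tau)$, whereas the marginal cost of a saturated arc has slope $O(\tau)$. This verifies the conditions for saturated arcs and proves the claim.

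By (3), $\beta$ takes the values $0,\hat\beta_0,0,\hat\beta_1,0$ on the five pieces. Put

$$v_0=\frac1{4\ell^2}-D^2=\frac{1-(1+\varepsilon)(1-1/k)}4+O(\tau)>0 .$$

Then $2\lambda\sqrt{V_B+v_0}$ and $\hat h$ have the same first piece, breakpoints, and values of $\beta$. By continuity they coincide. Finally, a potential difference of $\mu_1$ in (1) gives $S^2\le\mu_1^2+(\mu_2-\mu_1)^2/\varepsilon'$. $\square$

**Proposition 1.** *For every Newton-type rule and every $c<\sqrt2$, there is a four-arc instance with algebraic data and $\bar\lambda\ge cS$ on which the rule, started at $\lambda_{low}$, has period two.*

*Proof.* Take $\ell=1$, $\hat\beta_\sigma=\beta_\sigma$, and $t_4=\infty$. Add an arc in series whose forced flow has variance $v_0$. Then $h=\hat h$ and $\lambda_{low}=\Lambda_0$, and the result follows from (7) and (8). $\square$

### 4.2 A network that evaluates circuits

For an integer $j=\sum_{i=1}^nj_i2^{i-1}$ with binary digits $j_i$, define

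$$r_j=\sum_{i=1}^n(2j_i-1)\,2\cdot3^i .$$

Then $r_1-r_0=12$, and $r_{j+1}-r_j\ge12$ for all $j$. For a small $\rho>0$, the *cell* $(\sigma,j)$ consists of the points

$$\lambda=\Lambda_\sigma+(-1)^\sigma\rho\,(r_j+\delta),\qquad|\delta|\le1 .\tag{11}$$

On each side, the cells move toward $\Lambda_*$ as $j$ increases.

Consider a circuit with $N\ge n$ binary AND and OR gates, whose inputs are $\sigma,j_1,\dots,j_n$ and their negations. By De Morgan's laws, any circuit can be put in this form, with negated outputs also available, at a constant-factor cost. Let $g_l(\sigma,j)\in\{0,1\}$ be the value of gate $l$, with gates numbered in topological order.

We set $\rho=16^{-CN}$ for a sufficiently large integer constant $C$, chosen after $\tau$. The notation $O^*(x)$ denotes a quantity of magnitude at most $2^{O(N)}x$, with constants independent of $C$. Thus $O^*(\rho^a)$ is negligible compared with $2^{-O(N)}\rho^{a'}$ for fixed $a>a'$.

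**Lemma 3.** *Let $v_0$ be a rational between two positive constants. Give each gate a rational weight $w_l$ that is zero or lies in $[2^{-O(N)},2^{O(N)}]$. One can construct in polynomial time a feasible acyclic network with $O(N)$ arcs such that:*

*(i) every feasible flow has variance $v_0+O^*(\rho^{3/2})$;*

*(ii) $S^2=O^*(\rho^{1/4})$;*

*(iii) on the cell $(\sigma,j)$, $\ \beta(\lambda)=\rho\Lambda_\sigma^2\sum_lw_l\,g_l(\sigma,j)+O^*(\rho^{7/4})$.*

*Proof.* **Step 1: evaluating the circuit with minima and maxima.** A *signal* is a function of $\lambda$ obtained from $\lambda/\rho$ and $-\lambda/\rho$ by adding constants and taking pairwise minima and maxima. Exchanging minima with maxima and negating the constants and initial signals produces the negative of a signal. Negatives are therefore available at twice the cost.

Define

$$\varphi_n=\min\Big\{\frac{\lambda-\Lambda_0}\rho,\frac{\Lambda_1-\lambda}\rho\Big\},\qquad\varphi_{i-1}=\max\big\{\min\{\varphi_i+2\cdot3^i,\,-\varphi_i\},\ \varphi_i-2\cdot3^i\big\}.$$

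We claim that on the cell (11),

$$\varphi_i=\sum_{i'\le i}(2j_{i'}-1)\,2\cdot3^{i'}+\delta .$$

This holds for $i=n$. If it holds for some $i\ge1$, then $|\varphi_i|\ge3^i+2$, and $\varphi_i>0$ exactly when $j_i=1$. The recursion then removes the leading term, which proves the claim by induction. In particular, $U=\varphi_0+2\in[1,3]$.

Apply $\varphi\mapsto\max\{\min\{\varphi,U\},-U\}$ to $\pm\varphi_1,\dots,\pm\varphi_n$ and to $\pm(\lambda-\Lambda_*)/\rho$. Each of these has magnitude at least 5. We obtain a signal for each input literal, equal to $U$ when the literal is true and $-U$ when it is false.

If gate $l$ has input signals $\varphi$ and $\varphi'$, give it the signal $\min\{\varphi,\varphi'+2^{-l-2}\}$ for AND, and $\max\{\varphi,\varphi'+2^{-l-2}\}$ for OR. By induction, on each cell this signal equals $(2g_l-1)U$ plus a constant multiple of $2^{-l-2}$ in $[0,\frac14)$. When the two inputs have equal truth values, the two arguments differ by an odd multiple of $2^{-l-2}$. Every other minimum or maximum above has arguments differing by more than 1.

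We have used $O(N)$ operations. On every cell, the two arguments of each operation differ by at least $2^{-N-2}$.

**Step 2: the network.** Create nodes $o$ and $d$ for the signals $-\lambda/\rho$ and $\lambda/\rho$. Then create a node $z=1,2,\dots$ for each operation, in order of evaluation. To a node $z$ with signal $s_z$, associate

$$P_z=(\lambda+\rho s_z)/2 ,$$

so that $P_o=0$ and $P_d=\lambda$. There are three types of arc.

- The *main arc* $(o,d)$ has mean 0, variance $1/(4v_0)$, and capacity $4v_0$. Node $d$ has demand $2v_0$.
- Each operation has two *logic arcs*, of variance $\rho^{-1/4}$ and capacity $\rho^{3/2}$. If $s_z=\min\{s_{z'}+a',s_{z''}+a''\}$, they are $(z',z)$ and $(z'',z)$, with means $\rho a'/2$ and $\rho a''/2$, and $z$ has demand $3^{-z}\rho^{3/2}$. For a maximum, reverse both arcs, negate their means, and make the demand a supply.
- For each gate with $w_l>0$, an *output arc* joins its node to the node with signal $-\varphi_0$. It has mean $-3\rho$, variance $1/(\rho w_l)$, and capacity $\rho^{3/2}$.

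The supply at $o$ balances all the others. The main and logic arcs contain no directed cycle, because at the latest node of such a cycle both arcs would enter or both would leave. Orient the output arcs along a topological order, so that the network stays acyclic.

In any feasible flow, the main arc carries $2v_0+O^*(\rho^{3/2})$. The other arcs contribute $O^*(\rho^2)$ to the variance. This proves (i). The logic arcs have means $O(1)$, so taking $\mathbf p=\mathbf 0$ in (1) proves (ii).

**Step 3: the optimal flow on a cell.** Let $\mathcal T$ consist of the main arc and, for each operation, the logic arc that attains its minimum or maximum. This is a spanning tree. Let $\mathbf x^0$ be the solution of the conservation equations supported on $\mathcal T$.

The subtree below an operation node $z$ contains only $z$ and later nodes, and $\sum_{z'>z}3^{-z'}<\frac123^{-z}$. So the tree arc of $z$ carries between $\frac123^{-z}\rho^{3/2}$ and $\frac323^{-z}\rho^{3/2}$. Hence $\mathbf x^0$ is feasible and all tree arcs are free.

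At $\mathbf x^0$, the marginal cost $\mu_e+2\lambda V_ex_e$ of each tree arc is

$$P_{\mathrm{head}}-P_{\mathrm{tail}}+O^*(\rho^{5/4}).\tag{12}$$

Let the columns of $\mathbf Z$ be the fundamental cycles of the output arcs, oriented along those arcs. Let $\boldsymbol\eta=\mathbf Z^T(\boldsymbol\mu+2\lambda\mathbf V\mathbf x^0)$ list their marginal costs. The values of $P$ at the ends of an output arc differ by less than $5\rho/2$. Therefore (12) gives $\eta_l\in[-6\rho,-\rho/3]$.

For $\mathbf Q=\mathbf Z^T\mathbf V\mathbf Z$ we have, entrywise,

$$\mathbf Q=\operatorname{diag}\big(1/(\rho w_l)\big)+O^*(\rho^{-1/4}),\qquad\mathbf Q^{-1}=\operatorname{diag}(\rho w_l)+O^*(\rho^{7/4}),\tag{13}$$

where the second estimate follows from the Neumann series. The minimizer of the MVMCF objective among the vectors $\mathbf x=\mathbf x^0+\mathbf Z\mathbf y$ has $\mathbf y=-\mathbf Q^{-1}\boldsymbol\eta/(2\lambda)$. Thus

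$$y_l=\rho w_l|\eta_l|/(2\lambda)+O^*(\rho^{11/4}),$$

which is positive and $O^*(\rho^2)$. At this $\mathbf x$, all tree and output arcs are free, and (12) still holds.

Choose potentials that make the reduced marginal costs vanish on $\mathcal T$. By (12), they can be taken to be $P_z+O^*(\rho^{5/4})$. The reduced costs of the output arcs vanish by the choice of $\mathbf y$. Every remaining arc is empty, and by Step 1 its reduced cost is at least $2^{-N-3}\rho-O^*(\rho^{5/4})>0$. Hence $\mathbf x=\mathbf x(\lambda)$.

**Step 4: the value of $\beta$.** Deleting the main arc splits $\mathcal T$ into two parts. Signals have slope $-1/\rho$ in the part containing $o$ and slope $1/\rho$ in the part containing $d$. The signal of gate $l$ has the opposite slope to $-\varphi_0$ exactly when $g_l=1$. So the fundamental cycle of its output arc contains the main arc exactly when $g_l=1$. It follows that

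$$(\mathbf Z^T\boldsymbol\mu)_l=\eta_l-2\lambda(\mathbf Z^T\mathbf V\mathbf x^0)_l=\pm\Lambda_\sigma g_l+O^*(\rho).$$

Substituting this and (13) into (3) proves (iii). $\square$

## 5 LOWER BOUNDS

### 5.1 Newton-type algorithms

**Theorem 2.** *Fix a Newton-type rule and $c<\sqrt2$. There is a constant $\gamma>0$ with the following property. Suppose a circuit of size $N_0\ge n$ computes a map $\Gamma$ of $\{0,\dots,2^n-1\}$ into itself, with $\Gamma(0)=0$. One can construct in polynomial time an acyclic instance with independent costs, positive means, $O(N_0)$ arcs, $O(N_0)$-bit rational data, and $\bar\lambda=1\ge cS$, such that the iterates from $\lambda_0=\lambda_{low}$ satisfy:*

*(a) if $\Gamma^i(1)\ne0$, then $|f(\lambda_i)|\ge\gamma$ and $F(\lambda_i)\ge F(\lambda^*)+\gamma$;*

*(b) if $\Gamma^i(1)=0$ for some $i$, then the iterates converge to $\lambda^*$.*

*Proof.* **The instance.** We want to change $\beta$ on the cell $(\sigma,j)$ by $\rho\,\omega(\sigma,j)$, where

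$$\omega(\sigma,j)=(-1)^{1-\sigma}\,\frac{r_{\Gamma(j)}+\nu_\sigma r_j}{\kappa_\sigma}.$$

For fixed $\sigma$, this is a sum of at most $2n$ nonzero terms $a(2\chi-1)$. Here $\chi$ is a digit of $j$ or of $\Gamma(j)$, and $\Omega(1)\le|a|\le O(3^n)$. Write each term as $2|a|\chi'-|a|$, where $\chi'$ is $\chi$ or its negation.

For each term, add a gate computing "$\chi'$ and the side is $\sigma$", with weight $2|a|/\Lambda_\sigma^2$. Give all other gates weight zero. The resulting circuit has $N=O(N_0)$ gates. If $E_\sigma$ is the sum of the numbers $|a|$ for side $\sigma$, then

$$\Lambda_\sigma^2\sum_lw_l\,g_l(\sigma,j)=\omega(\sigma,j)+E_\sigma .$$

Apply Lemma 2 with

$$\hat\beta_\sigma=\beta_\sigma-\rho E_\sigma,\qquad\ell=\Lambda_0+\rho r_1,\qquad t_4=\Lambda_1-\rho(r_0+6).$$

Round its data, $v_0$, and the nonzero weights to rationals within $\rho^2$. This takes polynomial time, since they are given by explicit formulas in finitely many fixed algebraic numbers. By the formulas in Lemma 2, rounding changes the breakpoints and the coefficients of each piece by $O(\rho^2)$.

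Take the disjoint union of this network with that of Lemma 3. By (7), Lemma 2, and Lemma 3(ii), we have $S^2\le c^{-2}$. Identifying one node from each part, and adding their supplies, makes the network connected without changing its feasible flows. Since it is acyclic, adding suitable potential differences makes all means positive. This changes neither $S$, nor $\mathbf x(\lambda)$, nor differences of objective values.

**One step.** All cells of side 0 lie in $(t_1,t_2)$. All cells of side 1 lie in $(t_3,t_4)$, except for $(1,0)$, which lies beyond $t_4$. On a cell, $\hat H_\sigma^2-H_\sigma^2=\rho E_\sigma(\lambda^2/\Lambda_\sigma^2-1)=O^*(\rho^2)$. By additivity and Lemma 3, on every cell other than $(1,0)$,

$$h(\lambda)=H_\sigma(\lambda)+O^*(\rho^{3/2}),\qquad\beta(\lambda)=\beta_\sigma+\rho\,\omega(\sigma,j)+O^*(\rho^{7/4}).\tag{14}$$

For $\lambda$ as in (11), Taylor's theorem with (8) and (9) gives

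$$\begin{aligned}\lambda^+&=\Lambda_{1-\sigma}+(-1)^\sigma\nu_\sigma\rho\,(r_j+\delta)+\kappa_\sigma\rho\,\omega(\sigma,j)+O^*(\rho^{3/2})\\&=\Lambda_{1-\sigma}+(-1)^{1-\sigma}\rho\,\big(r_{\Gamma(j)}-\nu_\sigma\delta+O^*(\rho^{1/2})\big).\end{aligned}\tag{15}$$

Since $|\nu_\sigma|\le\frac12$, this point lies in the cell $(1-\sigma,\Gamma(j))$. Errors therefore do not accumulate.

By Lemma 3(i), $\lambda_{low}=\ell+O^*(\rho^{3/2})$, which lies in the cell $(0,1)$. Hence $\lambda_i$ lies in the cell $(i\bmod2,\Gamma^i(1))$, up to and including the first visit to $(1,0)$.

**Part (a).** On every cell, $|f|=\tau+O^*(\rho)$. By (10), between the cell and $\lambda^*$ there is an interval of length $q\tau/2$ on which $\beta\ge\frac13$ and $|h-1|\ge\tau/5$. By (2), $F$ is monotone on each side of $\lambda^*$. Integrating $F'$ over this interval bounds $F(\lambda_i)-F(\lambda^*)$ below by a positive constant.

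**Part (b).** Since $\Gamma(0)=0$, some iterate lies in the cell $(1,0)$. There the three-arc network contributes nothing to $\beta$. So $\beta=O^*(\rho^{1/4})$ by Lemmas 1 and 3(ii), while $h=1+\tau+O^*(\rho)$. By (4), the next iterate is $\Lambda_1-\tau+O(\tau^2)$.

On $(t_2,t_3)$ we likewise have $\beta=O^*(\rho^{1/4})$, and $h=\lambda/\Lambda_*+O^*(\rho^{3/2})$. Thus $\lambda^*=\Lambda_*+O^*(\rho^{3/2})$, and both $h'$ and $\Theta$ are $1+O(\tau)$ on this interval. A step from any of its points therefore at least halves the distance to $\lambda^*$.

The iterate just found is at distance $(k/2-1)\tau+O(\tau^2)$ from $\lambda^*$. The ends of the interval are at distance $(k/2-q)\tau+O(\tau^2)$. Since $q<\frac34$, all later iterates stay in the interval and converge. $\square$

**Corollary 1.** *For every Newton-type rule and every $c<\sqrt2$, deciding whether the rule converges from $\lambda_{low}$ is PSPACE-hard on acyclic instances with independent costs, positive means, and $\bar\lambda=1\ge cS$. So is deciding whether it stops, for any fixed $TOL\in(0,\gamma)$.*

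*Proof.* Let $\Gamma$ be the successor map on the configurations of a deterministic polynomial-space machine. Encode the initial configuration as 1, reserve 0 as a fixed point, and send accepting configurations to 0. Let rejecting configurations be fixed points. This map has a circuit that can be built in polynomial time. If the machine accepts, Theorem 2(b) applies. Otherwise the iterates alternate between the two sides forever, with $|f|\ge\gamma$. $\square$

### 5.2 Hybrid algorithm

NR-BSC escapes a cycle because the bracket or the residual stops improving. A counter defeats both tests by making very slow progress.

**Theorem 3.** *For every $c<\sqrt2$ there are $\gamma>0$ and acyclic instances with independent costs, $m\to\infty$ arcs, $O(m)$-bit data, and $\bar\lambda=1\ge cS$, with the following properties. The first $2^{\Omega(m)}$ iterates of NR-BSC all satisfy $|f(\lambda_i)|\ge\gamma$ and $F(\lambda_i)\ge F(\lambda^*)+\gamma$. For $TOL<1$, BSC stops within $O(1+\log(1/TOL))$ iterations.*

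*Proof.* Use the construction of Theorem 2 for the NR rule, but with $t_4=\infty$. Let $\Gamma(0)=0$ and $\Gamma(j)=(j+1)\bmod2^n$ otherwise. This map has a circuit of size $O(n)$, so $m=O(n)$. Estimates (14) and (15) now hold on all cells. For $0\le i\le2^n-2$, the Newton iterate $\lambda_i$ lies in the cell $(i\bmod2,\,i+1)$. We check that NR-BSC accepts all these iterates.

*The bracket test.* The even iterates increase and lie below $\lambda^*$. The odd iterates decrease and lie above it. It remains to check that $\lambda_1<\lambda_{high}$. Since $V$ is nonincreasing, $\lambda_{high}\ge2/h(2)$. Also $h(2)^2=1+3/k+O(\tau)<2.6$, so $\lambda_{high}>1.2>\lambda_1$.

*The residual test.* For NR, $\Theta=1/h'$, so $H_\sigma'(\Lambda_\sigma)=1/k$ exactly on both sides. By (14),

$$|f(\lambda_i)|=\tau-\frac\rho k\,(r_{i+1}+\delta_i)+O^*(\rho^{3/2}),\qquad|\delta_i|\le1 .$$

Consecutive values of $r$ differ by at least 12, so this sequence strictly decreases.

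Thus NR-BSC follows NR for $2^n-1$ iterates, and the proof of Theorem 2(a) applies to each of them.

For BSC, $V(\infty)\ge v_0/2$ gives $\lambda_{high}=O(1)$. By (2), $f'\le h/\lambda\le2\sqrt{V(0)}=O(1)$. Hence $|f|=O(2^{-i})$ after $i$ bisections. $\square$

Theorem 3 concerns the safeguard of [8], which accepts any decrease in $|f|$. It does not apply to the safeguard of Press et al. [12], which requires the steps to shrink geometrically.

## 6 CONCLUSION

This paper identified $\bar\lambda=\sqrt2\,S$ as the exact threshold, in terms of $\bar\lambda/S$, for guaranteed convergence of NR. For every smaller constant, convergence is PSPACE-hard to decide, and no Newton-type rule with the same starting point avoids this. Unless P = PSPACE, the instances on which NR converges therefore have no polynomial-time characterization. The safeguard in NR-BSC still allows exponentially many iterations, so a polynomial worst-case bound requires a stronger progress test.

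These are worst-case results. The hard instances use numbers whose length grows with the network, and we do not claim that the benchmark networks of [8] satisfy the condition of Theorem 1. It remains open whether hardness persists for polynomially bounded data, and why NR converges so quickly on random networks.
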